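# The Price of a Negative Variance Term in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many experts and for linear regression, the squared distance between the learner's and the comparator's predictions (the "variance") can be subtracted from the regret bound at the cost of a constant factor. We ask whether this holds for every class, and determine the worst-case price under the squared loss. Suppose that outcomes lie in $[0,1]$, the class takes values in $[\varepsilon,1-\varepsilon]$, and its minimax regret over $T$ rounds is at most $R$. Then the best bound with a negative variance term is of order $\min\{R/\varepsilon,\sqrt{RT}\}$ in the worst case. In particular, some fixed-design classes have constant minimax regret, yet every bound for them with a negative variance term is $\Omega(\sqrt T)$. The upper bound comes from a black-box conversion of an arbitrary learner. If the adversary may choose the features freely, the price falls to a factor $O(\log^2T)$ for every class, even when $\varepsilon=0$. We derive consequences for high-probability risk bounds and corrupted feedback. Finally, we show that for vector-valued predictions the negative term can turn logarithmic regret into a linear bound.

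## 1 Introduction

We study online regression with the squared loss. In round $t=1,\dots,T$ the learner sees a feature $x_t\in\mathcal X$, predicts $\hat y_t\in[0,1]$, and then sees an outcome $y_t\in[0,1]$. A *problem* consists of a class $\mathcal F$ of functions $\mathcal X\to[0,1]$ and a set $\mathcal D\subseteq\mathcal X^T$ of possible feature sequences. The design is *fixed* if $\mathcal D$ is a single sequence, and *unrestricted* if $\mathcal D=\mathcal X^T$. The problem has *margin* $\varepsilon$ if every $f\in\mathcal F$ takes values in $[\varepsilon,1-\varepsilon]$.

With $f_t=f(x_t)$, the regret and the variance with respect to $f$ are
$$\mathcal R_T(f)=\sum_{t=1}^T\big((\hat y_t-y_t)^2-(f_t-y_t)^2\big),\qquad V_T(f)=\sum_{t=1}^T(\hat y_t-f_t)^2 .$$
They are linked by the identity
$$\mathcal R_T(f)=2\sum_{t=1}^T(y_t-\hat y_t)(f_t-\hat y_t)-V_T(f).\tag{1}$$

Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022) showed that with $K$ experts one can guarantee $\mathcal R_T(f)\le O(\log K)-\frac12V_T(f)$, and they proved an analogue for linear regression. Such a learner either beats the best expert or stays close to it. They used the negative term to obtain high-probability risk bounds and robustness to corruption, among other applications. They also showed that exponential weighting does not provide this term.

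In both of their settings, changing the algorithm is enough to obtain the term without changing the order of the bound. Can the obstruction instead lie in the class? For $\lambda\in[0,1)$ define
$$W_\lambda=\inf_{\text{learner}}\ \sup_{x\in\mathcal D,\ y\in[0,1]^T,\ f\in\mathcal F}\big(\mathcal R_T(f)+\lambda V_T(f)\big).$$
Thus $W_0$ is the minimax regret, and $W_\lambda$ is the best constant $\Gamma$ in a bound $\mathcal R_T(f)\le\Gamma-\lambda V_T(f)$. Learners are deterministic. By convexity, randomization does not help in expectation. Our main result determines how large $W_\lambda$ can be in terms of $W_0$.

**Theorem 1.** *For every $\lambda\in(0,1)$ there are $c_\lambda,R_\lambda>0$ such that, for all $\varepsilon\in[0,\frac14]$ and $R_\lambda\le R\le T$,*
$$c_\lambda\min\Big\{\frac R\varepsilon,\sqrt{RT}\Big\}\ \le\ \sup W_\lambda\ \le\ \frac{110}{1-\lambda}\min\Big\{\frac R\varepsilon,\sqrt{RT}\Big\}.$$
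*The supremum is over all problems with horizon $T$, margin $\varepsilon$ and $W_0\le R$. The lower bound holds already for finite classes with a fixed design.*

**Example 1.** Let $\lambda=\frac12$. Every class with values in $[0.01,0.99]$ has $W_{1/2}=O(W_0)$ (see Corollary 3). In contrast, for every large $T$ there is a finite set of experts with values in $[0,1]$, whose predictions are known in advance, such that
$$W_0=O(1)\qquad\text{and}\qquad W_{1/2}=\Omega(\sqrt T).$$
For these experts, asking for a negative variance term destroys the fast rate, whichever algorithm is used.

**Contributions and Outline.** Section 3 gives two ways to convert an arbitrary learner into one whose bound has a negative variance term. The first yields the upper bound of Theorem 1. The second loses only a factor $O(\log^2T)$ when the design is unrestricted.

Section 4 constructs the classes for the lower bound. It also shows that the qualitative trade-off can fail: on some class with logarithmic minimax regret, every learner can be forced to have positive regret and polynomial variance at once.

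Sections 5 and 6 treat statistical learning and corrupted feedback. Section 7 considers vector-valued predictions and the number of calls a conversion must make. The proofs are in the appendices.

**Notation.** Logarithms are natural unless a base is shown, and $R/0=\infty$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(q,p)$ for the relative entropy between Bernoulli laws with means $q$ and $p$. We use the standard bound $\mathrm{kl}(q,p)\le(q-p)^2/(p(1-p))$. Expectation conditional on the first $t-1$ rounds is $\mathbb E_{t-1}$.

## 2 Related work

**Negative quadratic terms.** Vovk (2006) constructed *leading strategies* for Hilbert spaces and certain Banach spaces of predictors. They control $|\mathcal R_T(f)+V_T(f)|$, at rate $\sqrt T$ in the Hilbert case. For $\lambda<1$, fast rates follow from second-order bounds such as those of Gaillard et al. (2014), Koolen and van Erven (2015) and Wintenberger (2017). This is the route taken by van der Hoeven et al. (2022).

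The closest work is van der Hoeven et al. (2023). They obtain high-probability risk bounds from the *shifted regret*, which is the regret against the midpoints $(f_t+\hat y_t)/2$. They observe informally that small regret appears to go together with small shifted regret, and they prove this for the guarantee of exponential weights. For the squared loss the shifted regret equals $\frac12(\mathcal R_T(f)+\frac12V_T(f))$. Theorem 1 therefore shows how far their observation extends.

**Minimax regret of general classes.** Rakhlin and Sridharan (2014) bound $W_0$ through offset Rademacher complexities and sequential entropy, and Jia et al. (2025) strengthen the lower bounds. Upper bounds based on entropy survive an enlargement of the outcome interval, so they also give a negative term. Indeed, by (1), a learner that is fed the outcomes $\hat y_t+(y_t-\hat y_t)/(1-\lambda)$ has regret $(\mathcal R_T(f)+\lambda V_T(f))/(1-\lambda)$ on them. These outcomes leave $[0,1]$, so the argument does not compare $W_\lambda$ with $W_0$. To our knowledge, that comparison has not been studied for general classes.

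**Techniques.** Using runs of a learner on guessed labels as experts goes back to Ben-David et al. (2009). Fractional versions of sequential covers appear in Alon et al. (2021) and Block et al. (2021). We aggregate with the Prod update (Cesa-Bianchi et al., 2007; Gaillard et al., 2014) and with defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). Using one learning rate per scale is familiar from algorithmic chaining (Gaillard and Gerchinovitz, 2015). The list-size argument in our lower bound is the Johnson bound of coding theory.

## 3 Our Algorithms

Throughout this section $A$ is an arbitrary learner for the squared loss. We access it only by asking for its prediction after a history of our choice.

### 3.1 A Conversion for Any Design

Algorithm 1 runs $A$ on every binary sequence of imagined outcomes. It weights the runs as if each outcome were drawn from $A$'s own prediction, shifted slightly against the observed gradient $g_t$. The class is never consulted. Below, $\mathrm{clip}$ is the projection onto $[\varepsilon,1-\varepsilon]$.

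> **Algorithm 1: Aggregating imagined runs**
>
> **Input:** a learner $A$, $\varepsilon\in(0,\frac12]$, $\eta\in(0,1]$.
>
> **Initialize:** $\gamma=\eta/3$, $\alpha=\varepsilon\eta/20$, $w_1(\emptyset)=1$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $x_t$. For $z\in\{0,1\}^{t-1}$, let $m_t(z)$ be the prediction of $A$ at $x_t$ after $(x_1,z_1),\dots,(x_{t-1},z_{t-1})$.
> 2. Predict $\hat y_t=\sum_zw_t(z)m_t(z)$.
> 3. Receive $g_t\in[-1,1]$ and set $\pi_t(z)=\mathrm{clip}(m_t(z))-\alpha g_t$.
> 4. For $b\in\{0,1\}$, set $w_{t+1}(z,b)=w_t(z)\big(1+\gamma g_t(\hat y_t-m_t(z))\big)\,\pi_t(z)^b(1-\pi_t(z))^{1-b}$.

**Lemma 2.** *Fix $x_1,\dots,x_T$ and $f$. Suppose that the regret of $A$ against $f$ is at most $R\ge0$ for all binary outcome sequences, and let $\Delta=\sum_t(f_t-\mathrm{clip}(f_t))^2$. Then, for all $g_1,\dots,g_T\in[-1,1]$, Algorithm 1 satisfies*
$$\sum_{t=1}^Tg_t(\hat y_t-f_t)\le\frac{11(R+\Delta)}{\varepsilon\eta}+\eta V_T(f).$$

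This is the form of second-order bound from which van der Hoeven et al. (2022) start. Since the $g_t$ are arbitrary, it gives a negative variance term for any strongly convex Lipschitz losses, although $A$ was designed only for the squared loss. The algorithm needs to know neither $R$ nor $T$, and $R$ may depend on $f$.

**Corollary 3.** *Let $\lambda\in(0,1)$. Every problem with margin $\varepsilon>0$ has $W_\lambda\le\frac{44W_0}{(1-\lambda)\varepsilon}$. Every problem with $W_0\le R$, where $0<R\le T$, has $W_\lambda\le\frac{110\sqrt{RT}}{1-\lambda}$.*

### 3.2 A Conversion for Unrestricted Designs

With an unrestricted design, $A$ keeps its guarantee on every subsequence of rounds. We can then sort the rounds by the distance of $f_t$ from $\{0,1\}$ and give each dyadic scale its own copy of $A$. At distance about $w$, imagined outcomes cost about $1/w$ times more relative entropy than in the middle of the interval. At the same distance, however, the aggregation can use a learning rate that is $1/w$ times larger, and the two factors cancel. The algorithm is given in Appendix B.

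**Theorem 4.** *Let $T\ge2$ and $\lambda\in(0,1)$. Every problem with an unrestricted design satisfies*
$$W_\lambda=O\Big(\frac{(W_0+1)\log^2T}{1-\lambda}\Big),$$
*with a universal constant and no assumption on the margin.*

## 4 Lower Bounds

The construction rests on the fact that experts who predict close to zero are cheap to aggregate, even though the outcomes range over all of $[0,1]$.

**Lemma 5.** *Let finitely many experts predict in $[0,H]$, where $0<H\le1$. For every prior $\pi$ and $\eta\in(0,1]$, some learner guarantees, for every expert $f$,*
$$\mathcal R_T(f)\le\frac{2H}\eta\log\frac1{\pi(f)}-(1-2\eta)V_T(f).$$

Our experts are indexed by $\sigma\in\{-1,1\}^k$. In the last $k$ rounds they realize every sign pattern, which by itself forces regret of order $k$. Before that, each expert announces its index through small predictions, in $J$ blocks whose heights double.

If the outcomes follow an expert in the first block, the learner identifies it almost for free. If they do not, the learner gains a lead over it, and this lead pays for trying again in the next block. After the last of these blocks, the learner's lead over all but a few experts covers the final $k$ rounds. The lead is exactly the variance, so a learner that must keep a fraction $\lambda$ of the variance cannot pay for those rounds.

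**The construction.** Fix integers $k,J,n\ge1$ and $\rho\in(0,\frac1{20}]$. For $j=1,\dots,J$ put
$$h=\frac{\rho^2}{600},\qquad h_j=2^{j-J}h,\qquad n_j=2^{J-j}n,\qquad B_j=n_jh_j^2,\qquad B=\sum_{j=1}^JB_j .$$
Then $nh^2\le B<2nh^2$, and by choosing $n$ we can place $B$ in any given closed subinterval of $(0,\infty)$ of length $2h^2$. We always require $k/8\le B\le k/4$.

For each $j$, choose vectors $s_j(\sigma)\in\{-1,1\}^{n_j}$ such that
$$\langle s_j(\sigma),s_j(\sigma')\rangle\le\rho n_j\qquad\text{for all }\sigma\ne\sigma'.\tag{2}$$
The design is fixed and consists of the following blocks.

- Block $j\le J$ has $n_j$ rounds. In its $i$-th round, expert $\sigma$ predicts $h_j(2+s_j(\sigma)_i)$.
- The final block has $k$ rounds. In its $i$-th round, expert $\sigma$ predicts $\frac12+\frac{\sigma_i}4$.

This problem has margin $h_1$. Appendix C checks that the vectors in (2) exist and that there are at most $k/(hh_1)$ rounds. To reach a larger horizon, we append rounds in which all experts predict $\frac12$.

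**Lemma 6.** *For every learner there is an outcome sequence whose best expert $\sigma$ satisfies $\mathcal R_T(\sigma)\ge\frac{3k}{16}-B$ and $V_T(\sigma)\ge\frac k{16}$.*

**Lemma 7.** *The minimax regret of this problem satisfies*
$$W_0\le\frac{5h_1k}\rho+1+4\log\Big(1+\frac1\rho\Big)+\max\Big\{0,\ \frac{3k}{16}-(1-5\rho)B\Big\}.$$

The lower bound of Theorem 1 follows by taking $B$ slightly above $3k/16$. For Example 1, $k$ has order $\sqrt T$ and $h_1$ has order $1/\sqrt T$.

Taking $B$ slightly below $3k/16$ instead rules out the alternative "negative regret or small variance" for all learners.

**Theorem 8.** *For every large $T$ there is a fixed-design problem with $W_0=O(\log T)$ and the following property. For every learner there is an outcome sequence whose best expert $f$ satisfies both $\mathcal R_T(f)\ge1$ and $V_T(f)=\Omega(T^{1/5})$.*

## 5 Statistical Learning

Let $(X_t,Y_t)_{t\le T}$ be i.i.d. on $\mathcal X\times[0,1]$, and write $L(f)=\mathbb E(f(X)-Y)^2$. Averaging the predictors of a learner with regret $R$ gives excess risk $R/T$ in expectation, but in general not with high probability (Audibert, 2007). Our conversions repair this without any assumption on how the learner works.

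**Theorem 9.** *Let $T\ge2$ and let $\mathcal F$ have margin $\varepsilon\ge0$. Suppose that a measurable learner has regret at most $R>0$ under the unrestricted design. Then there is an estimator $\hat f$ such that for every distribution, $f\in\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L(\hat f)-L(f)\le O\Big(\frac{\min\{R/\varepsilon,\ (R+1)\log^2T\}+\log(1/\delta)}T\Big).$$

## 6 Corrupted feedback

Suppose that regret is measured on the outcomes $y_t\in[0,1]$, while the learner sees only $y_t-c_t\in[0,1]$. For $K$ experts, van der Hoeven et al. (2022) obtain regret $O(\log K+\sum_tc_t^2)$. In general, $\log K$ cannot be replaced by the minimax regret of the problem.

**Theorem 10.** *Fix $C\ge2$ and consider guarantees of the form $\mathcal R_T(f)\le\Gamma+C\sum_tc_t^2$ for all $f\in\mathcal F$.*

*(i) In every problem, any $\Gamma>W_{1/C}$ is achievable. In particular, $\Gamma=O(\sqrt T)$ is achievable whenever $W_0=O(1)$.*

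*(ii) For every large $T$ there is a fixed-design problem with $W_0=O(1)$ in which every achievable $\Gamma$ is $\Omega(\sqrt T)$. The constants depend only on $C$.*

## 7 Further Extensions

Our upper bounds rely on the predictions being scalar. Suppose instead that predictions and outcomes lie in a Euclidean unit ball, with squares replaced by squared norms. Then a margin and an unrestricted design no longer help, even together.

**Proposition 11.** *For all $\lambda\in(0,1)$ and $T\ge1$ there is a vector-valued problem with an unrestricted design, all of whose comparator predictions have norm $\frac12$, such that*
$$W_0\le1+8\log(1+64T/\lambda^2)\qquad\text{and}\qquad W_\lambda\ge\lambda T/8-1 .$$

Algorithm 1 calls $A$ exponentially often. Every black-box conversion needs a number of calls that is exponential in the regret of $A$.

**Proposition 12.** *Let $\lambda\in(0,1)$ and $R>0$. Consider a learner whose only access to the class is through at most $N$ predictions of $A$, on histories of its choice. There is a fixed-design problem with two experts and margin $\frac14$, and an $A$ with regret at most $R+3$, such that for some outcomes and some expert $f$,*
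$$\mathcal R_T(f)+\lambda V_T(f)\ge T\big(\lambda/32-3Ne^{-\lambda R}\big).$$

We leave three points unsettled. Theorem 1 is tight in $R$, $T$ and $\varepsilon$, but not in $\lambda$: our $c_\lambda$ has order $\lambda^3$. We do not know whether Theorem 4 needs a logarithmic factor at all. We also do not know the best exponent in Theorem 8.

## Appendix A. Defensive Forecasting

The following is the standard defensive forecasting step, in the form we need.

**Lemma 13.** *Let $w_i\ge0$ be finitely many weights and let $a_i:[0,1]\to[-1,1]$ be continuous. There is $p\in[0,1]$ such that, for all $y\in[0,1]$,*
$$S(p,y):=\sum_iw_i\exp\big(a_i(p)(y-p)-p(1-p)a_i(p)^2\big)\le\sum_iw_i .$$
*If $a_i(H)\le0$ for all $i$, we may take $p\le H$.*

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, every $p$ satisfies
$$(1-p)S(p,0)+pS(p,1)\le\sum_iw_i .$$
Let $p$ be the smallest point with $S(p,1)\le S(p,0)$, and let $p=1$ if there is none. In the first case, either $p=0$ or, by continuity, $S(p,1)=S(p,0)$. In every case the left side of the display equals $\max\{S(p,0),S(p,1)\}$. Convexity in $y$ gives the claim. If all $a_i(H)\le0$, then $S(H,1)\le S(H,0)$, so $p\le H$. ∎

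We use the lemma by predicting $\hat y_t=p$ and then multiplying each weight by its exponential factor at $y=y_t$. The total weight never increases.

## Appendix B. Details of Section 3 (Our Algorithms)

**Proof of Lemma 2.** The weights are positive, and the choice of $\hat y_t$ keeps their sum equal to one. Put $\bar f_t=\mathrm{clip}(f_t)$ and $q_t=\bar f_t-\alpha g_t$. Let $Q$ be the law of independent bits $z_t$ with means $q_t$. All expectations are under $Q$, and we omit the argument $z$. Define
$$D=\mathbb E\sum_t(m_t-\bar f_t)^2.$$

Unrolling the update gives
$$0\le\mathrm{KL}(Q\|w_{T+1})=\mathbb E\sum_t\mathrm{kl}(q_t,\pi_t)-\mathbb E\sum_t\log\big(1+\gamma g_t(\hat y_t-m_t)\big).$$
We have $\pi_t\in[\varepsilon/2,1-\varepsilon/2]$, so $\pi_t(1-\pi_t)\ge\varepsilon/3$. Also $|q_t-\pi_t|\le|\bar f_t-m_t|$. The first expectation is therefore at most $3D/\varepsilon$. Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get
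$$\mathbb E\sum_tg_t(\hat y_t-m_t)\le\frac{9D}{\varepsilon\eta}+\frac\eta3\,\mathbb E\sum_t(\hat y_t-m_t)^2\le\frac{10D}{\varepsilon\eta}+\Delta+\eta V_T(f).\tag{3}$$
The last step uses $(\hat y_t-m_t)^2\le3(\hat y_t-f_t)^2+3(f_t-\bar f_t)^2+3(\bar f_t-m_t)^2$.

The regret of $A$ in one round is affine in the outcome. Its conditional expectation in round $t$ is thus
$$(m_t-q_t)^2-(f_t-q_t)^2=(m_t-\bar f_t)^2-(f_t-\bar f_t)^2+2\alpha g_t(m_t-f_t).$$
The guarantee of $A$ now yields
$$\mathbb E\sum_tg_t(m_t-f_t)\le\frac{R+\Delta-D}{2\alpha}=\frac{10(R+\Delta-D)}{\varepsilon\eta}.\tag{4}$$
Adding (3) and (4) cancels $D$ and proves the lemma. ∎

**Proof of Corollary 3.** Let $A$ have regret at most $R'$. Run Algorithm 1 with $g_t=\hat y_t-y_t$ and $\eta=(1-\lambda)/2$. By (1) and Lemma 2,
$$\mathcal R_T(f)+\lambda V_T(f)\le\frac{44(R'+\Delta)}{(1-\lambda)\varepsilon}.$$
With margin $\varepsilon$ we have $\Delta=0$, and we let $R'\downarrow W_0$. For the second claim, use the input $\varepsilon=\frac12\sqrt{R/T}$, so that $\Delta\le\varepsilon^2T=R/4$, and let $R'\downarrow R$. ∎

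**Proof of Theorem 4.** Let $A$ have regret at most $R$ on all sequences of length $T$. The same bound holds on shorter sequences, because appending rounds with $y_t=f(x_t)$ cannot decrease the regret against $f$. Put
$$M=\lceil\log_2T\rceil,\qquad\ell=\log(T+1)\ge1,\qquad\eta=\frac{1-\lambda}{12},\qquad\alpha=\frac\eta{64\ell}.$$

*Step 1: routing.* Form a tree of $2M+1$ intervals. The root is $[0,1]$, and below it hang the two chains $[0,2^{-j}]$ and $[1-2^{-j},1]$, $j=1,\dots,M$. Each non-leaf node owns a copy of $A$. The history of a copy changes only when it is fed an example.

A sequence of *hint bits* routes each round down from the root until it stops with a value $u_t$. At a non-leaf node $[0,w]$ with $w\le\frac12$, let $m$ be the prediction of its copy at $x_t$.

- **(a)** If $m<w/4$, read a bit $z$. If $z=0$, pass to the child $[0,w/2]$. If $z=1$, stop with $u_t=m$ and feed the copy $(x_t,1)$.
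- **(b)** If $w/4\le m\le3w/2$, read a bit $z$ and stop with $u_t=m$. At the end of the round, feed the copy $(x_t,(1-\alpha)z+\alpha y_t)$.
- **(c)** If $m>3w/2$, stop with $u_t=w$ and feed the copy $(x_t,0)$.

The other chain uses the mirror images of these rules under $v\mapsto1-v$. The root has $w=1$. It uses (a) if $m<\frac14$, the mirror image of (a) if $m>\frac34$, and (b) otherwise. A leaf stops with $u_t$ equal to its endpoint in $\{0,1\}$.

We consider two laws for the hints.

- Under $P$, a bit equals one with probability $1/(T+1)$ in (a), and with probability $m$ in (b).
- Under $Q$, which depends on the comparator $f$, the bit in (a) equals one exactly when $f_t$ lies outside the child. The bit in (b) equals one with probability $f_t$.

Under $Q$, every node visited in round $t$ contains $f_t$.

*Step 2: the learner.* Let $\Pi_I$ be the projection onto $I$, and let $|I|$ be the length of $I$. For a candidate prediction $p$ in round $t$, define
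$$d_I(p)=\begin{cases}\Pi_{I'}p-\Pi_Ip&\text{if the round passes from $I$ to $I'$,}\\ u_t-\Pi_Ip&\text{if it stops at $I$,}\\ 0&\text{if it does not visit $I$.}\end{cases}$$
These functions are continuous, $|d_I(p)|\le\frac32|I|$, and $\sum_Id_I(p)=u_t-p$.

The learner keeps a weight for each pair of a node and a hint history, starting with weight one per node. In round $t$ it splits each weight among that round's possible hints according to $P$, which does not require $y_t$. It then applies Lemma 13 with the functions $\eta d_I(p)/|I|$.

Fix the features, the outcomes and $f$, and write $d_{I,t}=d_I(\hat y_t)$. Since the total weight never increases, every node satisfies $\mathbb E_Pe^{X_I}\le2M+1$, where
$$X_I=\sum_t\Big(\frac\eta{|I|}(y_t-\hat y_t)d_{I,t}-\frac{\eta^2}{|I|^2}\hat y_t(1-\hat y_t)d_{I,t}^2\Big).$$

*Step 3: change of measure.* Let $K_I$ be the $Q$-expected sum of the conditional relative entropies, of $Q$ with respect to $P$, of the bits read at $I$. The variable $X_I$ depends only on the bits read at $I$ and its ancestors. Under both laws, the conditional distribution of such a bit depends only on earlier such bits. The chain rule and the Donsker–Varadhan inequality, applied to these bits alone, give
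$$\mathbb E_QX_I\le\log(2M+1)+\sum_{I'\supseteq I}K_{I'}.$$
Multiply by $|I|/\eta$ and sum over $I$. The nodes contained in $I'$ have total length at most $3|I'|$, so
$$\mathbb E_Q\sum_t(y_t-\hat y_t)(u_t-\hat y_t)\le\frac{3\log(2M+1)}\eta+\frac3\eta\sum_I|I|K_I+\eta\,\mathbb E_Q\sum_{t,I}\frac{\hat y_t(1-\hat y_t)d_{I,t}^2}{|I|}.\tag{5}$$

To bound the last term, fix a round and let $I^*$ be its stopping node. By symmetry assume $I^*=[0,w]$. Put $e=\hat y_t-\Pi_{I^*}\hat y_t\ge0$ and $d^*=d_{I^*,t}$. The values $|d_{I,t}|$ at the nodes above $I^*$ sum to $e$. Every visited node satisfies $\hat y_t\le|I|+e$, and hence $\hat y_td_{I,t}^2/|I|\le d_{I,t}^2+\frac32e|d_{I,t}|$. Therefore
$$\sum_I\frac{\hat y_t(1-\hat y_t)d_{I,t}^2}{|I|}\le\frac52(e+|d^*|)^2\le5(\hat y_t-f_t)^2+5(u_t-f_t)^2 .$$
The last inequality holds because $f_t\in I^*$ implies $e+|d^*|\le|\hat y_t-f_t|+|u_t-f_t|$.

A bit that passes a round to a child has relative entropy $\log(1+1/T)\le1/T$. Such bits contribute at most one to each $K_I$, and at most $9/\eta$ to (5). Adding $\mathbb E_Q\sum_t(y_t-\hat y_t)(f_t-u_t)$ to both sides of (5) gives
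$$\sum_t(y_t-\hat y_t)(f_t-\hat y_t)\le\frac{3\log(2M+1)+9}\eta+5\eta V_T(f)+\mathbb E_Q\sum_tC_t,\tag{6}$$
where
$$C_t=(y_t-\hat y_t)(f_t-u_t)+5\eta(u_t-f_t)^2+\frac{3w}\eta\kappa_t .$$
Here $w$ is the length of the stopping node, and $\kappa_t$ is the relative entropy of the bit read there, or zero if none is read.

*Step 4: charging the copies.* Let $G_t$ be the conditional expectation under $Q$ of the regret against $f$ incurred by the copy fed in round $t$. At a leaf, put $G_t=0$. We claim that
$$C_t\le\eta(\hat y_t-f_t)^2+\frac{G_t}{2\alpha}+\frac4T.\tag{7}$$
Recall that $\frac1{2\alpha}=\frac{32\ell}\eta$ and $\eta\le\frac12$. Up to symmetry there are four cases.

In case (a), $m<w/4$ and $w/2<f_t\le w$. Hence $G_t=(f_t-m)(2-f_t-m)\ge3w/16$. Since $\kappa_t=\ell$,
$$C_t\le w+5\eta w^2+\frac{3w\ell}\eta\le\frac{6w\ell}\eta\le\frac{G_t}{2\alpha}.$$

In case (b), $G_t=(f_t-m)^2+2\alpha(y_t-f_t)(f_t-m)$. Also $m(1-m)\ge w/8$, so $\kappa_t\le8(f_t-m)^2/w$. Splitting $y_t-\hat y_t=(y_t-f_t)+(f_t-\hat y_t)$ gives
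$$C_t\le(y_t-f_t)(f_t-m)+\eta(\hat y_t-f_t)^2+\Big(\frac1{4\eta}+5\eta+\frac{24}\eta\Big)(f_t-m)^2\le\eta(\hat y_t-f_t)^2+\frac{G_t}{2\alpha}.$$

In case (c), $G_t=m^2-f_t^2\ge w^2$. Moreover, $(y_t-\hat y_t)(f_t-w)\le\hat y_tw\le w|\hat y_t-f_t|+w^2$. Hence $C_t\le\eta(\hat y_t-f_t)^2+2w^2/\eta$, which implies (7).

At a leaf, $|u_t-f_t|\le1/T$, so $C_t\le4/T$.

This proves (7). There are fewer than $2M$ copies, and each has regret at most $R$, so $\mathbb E_Q\sum_tG_t\le2MR$. By (6) and (7),
$$\sum_t(y_t-\hat y_t)(f_t-\hat y_t)\le6\eta V_T(f)+\frac{64M\ell R+3\log(2M+1)+9}\eta+4 .$$
Since $12\eta=1-\lambda$, the theorem follows from (1) by letting $R\downarrow W_0$. ∎

## Appendix C. Details of Section 4 (Lower Bounds)

**Proof of Lemma 5.** Start from the weights $\pi$ and apply Lemma 13 with $a_f(p)=\frac\eta H(f_t-\min\{p,H\})$. Then $\hat y_t\le H$, and no weight ever exceeds one. Taking logarithms,
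$$\frac\eta H\sum_t(y_t-\hat y_t)(f_t-\hat y_t)\le\log\frac1{\pi(f)}+\frac{\eta^2}{H^2}\sum_t\hat y_t(f_t-\hat y_t)^2\le\log\frac1{\pi(f)}+\frac{\eta^2}HV_T(f).$$
Now apply (1). ∎

**The construction is well defined.** From $k/8\le B\le k/4$ we get $k/16\le nh^2\le k/4$. In particular $n_j\ge n\ge4k/\rho^2$. By Hoeffding's inequality, two independent uniform sign vectors violate (2) with probability at most $e^{-\rho^2n_j/2}\le e^{-2k}$. There are fewer than $4^k$ pairs, so suitable vectors exist.

The number of rounds is at most
$$2^Jn+k\le\frac k{2hh_1}+k\le\frac k{hh_1}.$$
Appended rounds affect neither lemma: in those rounds the adversary of Lemma 6 plays $\frac12$, and the learner of Lemma 7 predicts $\frac12$.

**Proof of Lemma 6.** Throughout block $j\le J$, let the outcome be $2h_j$. Every expert loses exactly $B$ over these blocks, and the learner's loss is nonnegative.

In the $i$-th round of the final block, choose the outcome $1$ and set $\sigma_i=1$ if the learner predicts at most $\frac12$. Otherwise choose the outcome $0$ and set $\sigma_i=-1$. In each of these rounds the learner loses at least $\frac14$, expert $\sigma$ loses $\frac1{16}$, and their predictions differ by at least $\frac14$. Every other expert has a larger total loss than $\sigma$. ∎

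**Proof of Lemma 7.** Write $\mathcal R^j$ and $V^j$ for the regret and variance within block $j$. In block $j\le J$, use Lemma 5 with $H=3h_j$ and $\eta=\rho$.

In block 1 take the uniform prior. Since $6\log2\le5$,
$$\mathcal R^1(\sigma)\le\frac{5h_1k}\rho-(1-2\rho)V^1(\sigma).$$

In block $j+1\le J$, put mass $\frac12$ on a minimizer $\sigma^j$ of $V^j$ and spread the other half uniformly. Then
$$\mathcal R^{j+1}(\sigma)\le\frac{5h_{j+1}}\rho+\frac{12h_jk\log2}\rho\,\mathbf 1[\sigma\ne\sigma^j]-(1-2\rho)V^{j+1}(\sigma).\tag{8}$$
By (2), distinct experts are at squared distance at least $2(1-\rho)B_j\ge B_j$ within block $j$. For $\sigma\ne\sigma^j$, the triangle inequality and the choice of $\sigma^j$ give
$$\rho V^j(\sigma)\ge\frac{\rho B_j}4=\frac{\rho\,nh\,h_j}4\ge\frac{\rho kh_j}{64h}=\frac{600}{64}\cdot\frac{h_jk}\rho\ge\frac{12h_jk\log2}\rho .$$
So the middle term in (8) is at most $\rho V^j(\sigma)$ for every $\sigma$. Put $V(\sigma)=\sum_{j\le J}V^j(\sigma)$. Summing over the blocks, and using $\sum_j5h_j/\rho\le10h/\rho\le1$, we obtain
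$$\sum_{j\le J}\mathcal R^j(\sigma)\le\frac{5h_1k}\rho+1-(1-3\rho)V(\sigma).\tag{9}$$

Let $S=\{\sigma:V(\sigma)\le(1-2\rho)B\}$ and $m=|S|$. We claim that $m\le1/\rho$, and may assume $m\ge1$. The mean squared distance from any point to points $v_1,\dots,v_m$ is at least $\frac1{2m^2}\sum_{a,b}\|v_a-v_b\|^2$. Over the first $J$ blocks, distinct experts are at squared distance at least $2(1-\rho)B$. Hence $(1-\frac1m)(1-\rho)\le1-2\rho$, which proves the claim.

In the final block, use Lemma 5 with $H=1$ and $\eta=\frac12$. Take the uniform prior on the experts in $S$ together with the constant prediction $\frac12$. The regret against each of these is at most $4\log(1+1/\rho)$. For $\sigma\in S$, adding (9) gives the stated bound.

For $\sigma\notin S$, the constant $\frac12$ has regret at most $3k/16$ against $\sigma$ in the final block. Meanwhile the subtracted term in (9) is at least $(1-3\rho)(1-2\rho)B\ge(1-5\rho)B$. The stated bound follows again. ∎

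**Proof of Theorem 1.** The upper bound is Corollary 3. For the lower bound, set
$$\rho=\frac\lambda{100},\qquad h=\frac{\rho^2}{600},\qquad R_\lambda=2+8\log\Big(1+\frac1\rho\Big),\qquad c_\lambda=\frac{\lambda h}{64}.$$
Let $\theta=\max\{\varepsilon,\sqrt{R/T}\}$. We need a problem with margin $\varepsilon$, $W_0\le R$ and $W_\lambda\ge c_\lambda R/\theta$.

Suppose first that $\theta\le h$. Choose $J$ so that $h_1\in[\theta,2\theta)$. Let $k=\lfloor hR/\theta\rfloor$, so that $k\ge1$ and $k\ge hR/(2\theta)$. Choose $n$ so that
$$\frac{3k}{16}+\frac{\lambda k}{64}\le B\le\frac{3k}{16}+\frac{\lambda k}{32}.\tag{10}$$
The margin is at least $\varepsilon$, and the number of rounds is at most $k/(hh_1)\le R/\theta^2\le T$.

Since $5\rho B\le\lambda k/80$, the maximum in Lemma 7 is zero. Therefore $W_0\le10hR/\rho+R_\lambda/2\le R$. On the other hand, Lemma 6 gives
$$W_\lambda\ge\frac{3k}{16}-B+\frac{\lambda k}{16}\ge\frac{\lambda k}{32}\ge\frac{c_\lambda R}\theta .$$

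If $\theta>h$, use only the final block, with $k=\lfloor R\rfloor$. The margin is $\frac14$, and predicting $\frac12$ shows that $W_0\le R$. The adversary of Lemma 6 gives $W_\lambda\ge3k/16\ge3R/32\ge c_\lambda R/\theta$. ∎

**Proof of Theorem 8.** Let $k$ be the largest integer with $600^2k^5\le T$, and assume $k\ge32$. Take $J=1$, $\rho=1/k$ and $B\in[\frac{3k}{16}-2,\frac{3k}{16}-1]$. The number of rounds is at most $k/h^2=600^2k^5$. Lemma 7 gives
$$W_0\le\frac1{120}+1+4\log(1+k)+2+\frac54=O(\log T).$$
Lemma 6 gives regret at least $1$ and variance at least $k/16$. ∎

## Appendix D. Details of Section 5 (Statistical Learning)

**Proof of Theorem 9.** With $\lambda=\frac12$, the better of our two conversions guarantees $\mathcal R_T(f)+\frac12V_T(f)\le\Gamma$, where $\Gamma=O(\min\{R/\varepsilon,(R+1)\log^2T\})$. Let $\hat f$ be the average of its $T$ predictors. The rest is the variance cancellation argument of van der Hoeven et al. (2022).

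Let $r_t$ and $v_t$ be the $t$-th terms of $\mathcal R_T(f)$ and $V_T(f)$, and put $Z_t=r_t+v_t/2$. Then $|Z_t|\le\frac52\sqrt{v_t}$. For $\beta=2/25$,
$$\mathbb E_{t-1}e^{-\beta Z_t}\le\exp\Big(-\beta\,\mathbb E_{t-1}Z_t+\frac{25}4\beta^2\,\mathbb E_{t-1}v_t\Big)=\exp(-\beta\,\mathbb E_{t-1}r_t).$$
Hence $\exp(\beta\sum_t(\mathbb E_{t-1}r_t-Z_t))$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\mathbb E_{t-1}r_t\le\Gamma+\frac{25}2\log\frac1\delta .$$
By convexity, the left side is at least $T(L(\hat f)-L(f))$. ∎

## Appendix E. Details of Section 6 (Corrupted Feedback)

**Proof of Theorem 10.** Let $\lambda=1/C$.

(i) By (1), the true regret exceeds the regret on the observed outcomes by
$$2\sum_tc_t(f_t-\hat y_t)\le\lambda V_T(f)+C\sum_tc_t^2 .$$
So it suffices to run a learner that nearly attains $W_\lambda$ on the observed outcomes. The second statement follows from Corollary 3.

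(ii) Take the problem from the proof of Theorem 1 with $\varepsilon=0$ and $R=R_\lambda$. For large $T$ we have $\theta\le h$, so (10) holds and $k=\Omega(\sqrt T)$. Let the observed outcomes and $\sigma$ be those of Lemma 6.

In block $j\le J$, let the true outcome in the $i$-th round be $h_j(2+\lambda s_j(\sigma)_i)$. Leave all other rounds uncorrupted. Then $C\sum_tc_t^2=\lambda B$, and $\sigma$ loses $(1-\lambda)^2B$ over the first $J$ blocks. Using (10) and $\lambda\le\frac12$,
$$\Gamma\ge\frac{3k}{16}-(1-\lambda)^2B-\lambda B=\frac{3k}{16}-B+\lambda(1-\lambda)B\ge-\frac{\lambda k}{32}+\frac{3\lambda k}{32}=\frac{\lambda k}{16}.\qquad∎$$

## Appendix F. Details of Section 7 (Further Extensions)

As above, $r_t$ and $v_t$ are the terms of the regret and the variance in round $t$.

**Proof of Proposition 11.** Take orthonormal vectors $e_0$ and $e_\sigma$, $\sigma\in\{-1,1\}^T$. On $\mathcal X=\{1,\dots,T\}$ define
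$$f_\sigma(x)=a\sigma_xe_0+be_\sigma,\qquad a=\frac{1-\lambda/2}8,\qquad b=\sqrt{\frac14-a^2}.$$

*Upper bound on $W_0$.* In one round, the zero prediction has regret
$$2\langle f_\sigma(x_t),y_t\rangle-\frac14\le|\langle e_\sigma,y_t\rangle|-\frac\lambda8$$
against $f_\sigma$. Declare $\sigma$ active after the first round in which the right side is positive. By Bessel's inequality, at most $N=\lfloor64T/\lambda^2\rfloor$ indices ever become active.

Consider $N+1$ experts. One always predicts zero. The $i$-th of the others predicts zero until the $i$-th index becomes active, and follows that function afterwards. For every $\sigma$, one of these experts has regret at most one against $f_\sigma$. The squared loss is $\frac18$-exp-concave on the unit ball, so exponential weighting has regret at most $8\log(N+1)$ against them (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

*Lower bound on $W_\lambda$.* Let $\sigma$ be uniform, $x_t=t$ and $y_t=\sigma_te_0$. Against $f_\sigma$,
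$$r_t+\lambda v_t=\frac\lambda8+(1+\lambda)\|\hat y_t\|^2-2\langle\hat y_t,\ y_t+\lambda f_\sigma(t)\rangle .$$
The vector $\mathbb E_{t-1}[y_t+\lambda f_\sigma(t)]=\lambda b\,\mathbb E_{t-1}e_\sigma$ has squared norm at most $2^{t-1-T}$. Completing the square gives $\mathbb E_{t-1}[r_t+\lambda v_t]\ge\lambda/8-2^{t-1-T}$. Summing over $t$ finishes the proof. ∎

**Proof of Proposition 12.** The two experts are the constant $\frac12$ and $f(t)=\frac12+\sigma_t/4$, where $\sigma$ is uniform on $\{-1,1\}^T$. On outcomes $z$, the lead of $f$ over the constant is
$$S_t(z)=\sum_{s\le t}\Big(\frac{\sigma_s(2z_s-1)}4-\frac1{16}\Big).$$
Let $A$ predict $\frac12$ until this lead first exceeds $R$. From then on it uses Lemma 5 on the two experts, with $H=1$, $\eta=\frac12$ and the uniform prior. Its regret is at most $R+\frac3{16}+4\log2\le R+3$.

Draw outcomes $y_t\in\{0,1\}$ independently given $\sigma$, with $\mathbb E[2y_t-1\mid\sigma]=\tau\sigma_t$, where $\tau=(1-\lambda/2)/4$. Given $y$, the signs $\sigma_t$ are independent with means $\tau(2y_t-1)$. So for any $z$ determined by $y$, the increments of $S_t(z)$ are conditionally independent, have mean at most $-\lambda/32$, and lie in intervals of length at most $\frac12$. By Hoeffding's lemma, $e^{\lambda S_t(z)}$ is a supermartingale given $y$. Hence $\max_tS_t(z)>R$ has probability at most $e^{-\lambda R}$.

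Compare the real run of the learner with the run in which every query is answered by $\frac12$. The queries of the second run are determined by $y$. The two runs therefore coincide except with probability at most $Ne^{-\lambda R}$. In the second run $\hat y_t$ is independent of $(\sigma_t,y_t)$, so
$$\mathbb E[r_t+\lambda v_t]\ge\frac\tau4-\frac{1-\lambda}{16}=\frac\lambda{32}.$$
Since $r_t+\lambda v_t\in[-1,2]$, the real run satisfies
$$\mathbb E\big[\mathcal R_T(f)+\lambda V_T(f)\big]\ge T\big(\lambda/32-3Ne^{-\lambda R}\big).$$
Some pair $(\sigma,y)$ attains at least this value. ∎
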